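\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ch}{\mathsf{C}}
\newcommand{\Pk}{\mathsf{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\eps}{\varepsilon}

\title{Label Complexity Bounds for Verifying\\ the Multiclass Cluster Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The penalized semi-supervised algorithm of Maximov, Amini and Harchaoui begins by checking, on labeled data, whether each of $G$ clusters is covered by $\kappa$ classes. We determine how far this check can be improved. Telling a partition with this property from one in which every choice of $\kappa$ classes per cluster misses a probability mass $\eps$ takes
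\[
\Theta\left(\frac{\kappa G}{\eps\,\bigl(G^{1/(\kappa+1)}+\log(\kappa G)\bigr)}\right)
\]
labeled examples, with universal constants. Among procedures that use labeled data alone, the original check is optimal up to $\kappa\approx\log G/\log\log G$, and it loses up to a logarithmic factor beyond that point. For fixed $\kappa$ and $\eps$, adding $O(G)$ unlabeled examples changes the exponent of $G$ from $1-1/(\kappa+1)$ to $1-\Theta(1/\sqrt\kappa)$, and no amount of unlabeled data improves the order $1/\sqrt\kappa$. If a fixed positive mass of stray labels has to be tolerated, the semi-supervised exponent keeps this form, whereas $\Omega(G/\log G)$ labels are needed without unlabeled data. For $G=1$, our test removes a factor $\log(1/\eps)$ from the best known bound for testing the support size of a distribution.
\end{abstract}

\section{Introduction}

In semi-supervised learning, labels are the scarce resource. The learner receives a labeled sample $S_\ell$ of size $n$, drawn i.i.d.\ from an unknown distribution $\D$ on $\mathcal X\times\{1,\dots,K\}$, and an independent sample $S_u$ of size $u$ from the marginal on $\mathcal X$. The second sample is useful when the marginal is related to the labels. The cluster assumption is a standard way to express such a relation \citep{Rigollet}.

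\citet{MAH} proposed a multiclass form of this assumption: each of $G$ clusters is covered by a list of $\kappa$ classes, up to a small total mass called the level. Their algorithm has two stages. The first reads the lists off $S_\ell$ and keeps the clusters that they cover well. The second penalizes classifiers whose predictions on $S_u$ leave the lists. When most clusters are kept, the resulting risk bound contains a term of order $\sqrt{\kappa G\log(KG)/n}$. The authors are mainly interested in $G$ proportional to $K$. They remark that the consistency of a cluster cannot be settled when there are about as many classes as examples.

For finding the lists, order $\kappa G$ labels are indeed unavoidable (Section~\ref{sec:level}). Before paying for them, one would like to know whether the partition satisfies the assumption at all. This is a question about all the clusters together, and it may be answerable while most of them contain no labeled point. The cases $\kappa=1$ and $G=1$ have been studied in property testing. We are not aware of earlier bounds for the general case.

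Our main result gives the number of labels required for this task, up to universal constants, jointly in $G$, $\kappa$ and the accuracy $\eps$. It shows exactly when the first stage of the algorithm is the best possible use of the labeled sample. We then prove upper and lower bounds for procedures that also consult $S_u$. For pure clusters ($\kappa=1$) unlabeled data do not change the exponent of $G$, but for long lists they save a polynomial factor.

Section~\ref{sec:framework} defines the problem and the tests. Section~\ref{sec:theory} states the bounds, and Section~\ref{sec:related} compares them with earlier work. Standard tools are collected in Appendix~\ref{app:tools}, and the proofs are in Appendix~\ref{app:proofs}.

\begin{table}[t]
\centering
\caption{Notation. Logarithms are natural, and $c,C>0$ are universal unless stated otherwise.}
\smallskip
\begin{tabular}{ll}
\hline
$K$, $G$, $\kappa$ & Numbers of classes, of clusters, and of classes in a list\\
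$n$, $u$ & Numbers of labeled and of unlabeled examples\\
$p_j=(p_{jy})_{y\le K}$ & Joint probabilities of cluster $\C_j$ and each class\\
$T(v)$ & Sum of the entries of $v\in\RR_+^K$ other than the $\kappa$ largest\\
$\eta_\kappa(\D)$ & Level of the partition (Eq.~\ref{eq:level})\\
$\Poi(\mu)$ & Poisson variable with mean $\mu$\\
$H_t$ & Number of nonzero entries among independent $\Poi(tv_y)$, $y\le K$\\
$\|\sigma\|$ & Total mass of $|\sigma|$, for a signed measure $\sigma$\\
$\eps_0$ & The constant $10^{-5}$\\
\hline
\end{tabular}
\end{table}

\section{Verifying that clusters are covered by $\kappa$ classes}
\label{sec:framework}

We fix a partition $\C_1,\dots,\C_G$ of $\mathcal X$ into nonempty clusters. It may come from any clustering algorithm, provided that the data used to fit it are independent of the samples used below.

\subsection{The level of a partition}
\label{sec:level}

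Let $p_{jy}$ be the probability that an example lies in $\C_j$ and has class $y$. The \emph{level} of the partition is
\begin{equation}
\label{eq:level}
\eta_\kappa(\D)=\sum_{j=1}^G T(p_j)
=\min_{|Y_1|,\dots,|Y_G|\le\kappa}\ \sum_{j=1}^G\sum_{y\notin Y_j}p_{jy}.
\end{equation}
It is the population counterpart of the level used by \citet{MAH}, summed over the clusters.

For $0\le\eta<\eps$, an \emph{$(\eta,\eps)$-test} is a possibly randomized function of $(S_\ell,S_u)$ with two properties. It accepts with probability at least $2/3$ whenever $\eta_\kappa(\D)\le\eta$, and it rejects with probability at least $2/3$ whenever $\eta_\kappa(\D)\ge\eps$. Our tests use an input only through the index of its cluster. Our lower bounds use one point per cluster, so they apply to all tests.

Finding good lists is a different task. Let $K=2\kappa$, give each cluster mass $1/G$, and make its labels uniform on an independent random set of $\kappa$ classes. If the sample shows $i$ of these classes, any list misses at least $(\kappa-i)/2$ classes of the cluster in conditional expectation. For $n\le\kappa G/2$, any choice of lists therefore misses an expected mass of at least $1/4$, whatever the value of $u$, although the level is zero.

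\subsection{Two tests}
\label{sec:tests}

The \emph{counting test} rejects if some cluster contains more than $\kappa$ distinct labels. It accepts precisely when the first stage of \citet{MAH}, run at any level smaller than $G/n$, keeps every cluster.

The second test estimates how many distinct labels the clusters would show if the sample were $t$ times larger. Put $L=\frac18\log(\kappa G)$. Let $\Sc$ be the set of $s\in\{1,2,4,\dots\}$ with $s\le L/8$, and let $t_s=L/(8s)\ge1$. With $\Ch_s$ the Chebyshev polynomial of degree $s$, define $\phi_s$ and the coefficients $\alpha_{s,i}$ by
\begin{equation}
\label{eq:phi}
\phi_s(h)=\Ch_s\!\left(\frac{1-e^{-h/\kappa}}{1-e^{-1}}\right)^{2}
=\sum_{i=0}^{2s}\alpha_{s,i}\,e^{-ih/\kappa}.
\end{equation}
This function lies in $[0,1]$ for $0\le h\le\kappa$ and grows quickly just above $\kappa$. Let
\[
b_s(k)=(1-t_s)^k\,\PP(\Poi(8s)\ge k),
\]
with $0^0=1$. For a vector $N=(N_y)_{y\le K}$ of label counts, set
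\begin{equation}
\label{eq:stat}
\widehat\phi_s(N)=\sum_{i=0}^{2s}\alpha_{s,i}\;\EE_{I_i}\Bigl[b_s\Bigl(\sum_{y\in I_i}N_y\Bigr)\Bigr],
\end{equation}
where the random set $I_i$ contains each class independently with probability $1-e^{-i/\kappa}$.

\begin{center}
\begin{minipage}{0.93\textwidth}
\hrule\smallskip
\textbf{Algorithm 1:} The extrapolation test
\smallskip\hrule\smallskip
\textbf{Input:} The sample $S_\ell$, the partition, and $\kappa$.

\textbf{Stage 1:} Draw $n'\sim\Poi(n/20)$, and accept if $n'>n$. Otherwise let $N_j$ be the vector of label counts in $\C_j$ among the first $n'$ examples. Reject if some $N_j$ has more than $\kappa$ nonzero entries.

\textbf{Stage 2:} For each $s\in\Sc$, compute $Z_s=\frac1G\sum_{j}\widehat\phi_s(N_j)$.

\textbf{Output:} Reject if some $Z_s>2$, and accept otherwise.
\smallskip\hrule
\end{minipage}
\end{center}

A small $s$ extrapolates far and detects a large excess of very rare classes. A large $s$ extrapolates little and detects a slight excess of more frequent classes.

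\section{Theoretical study}
\label{sec:theory}

We first treat tests that, like the original first stage, read only the labeled sample. We then ask what the unlabeled sample adds.

\subsection{Bounds for labeled data alone}

In Algorithm~1 the counts of a cluster are independent Poisson variables. Write $v$ for their vector of means and $\tau=T(v)/\kappa$. The first lemma converts mass outside the best list into visible extra classes.

\begin{lemma}
\label{lem:packing}
If $\tau>0$, then $\PP(H_1>\kappa)\ge(1-e^{-\tau/4})^{\kappa+1}$. Moreover, there is $\delta\in(0,1]$, depending on $v$, such that
\[
\PP\bigl(H_t\ge\kappa(1+\delta/4)\bigr)\ge0.95
\qquad\text{for all } t\ge 40\,\delta^{2/3}/\tau .
\]
\end{lemma}

The proofs of this lemma and of the following results are in Appendix~\ref{app:proofs}. The lemma leads to the exact order of the number of labels used by the original check.

\begin{proposition}
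\label{prop:counting}
The counting test is a $(0,\eps)$-test if $n\ge C\kappa G^{\kappa/(\kappa+1)}/\eps$. For $K\ge2\kappa$ and $\eps\le1/2$, it is not one if $n\le\kappa G^{\kappa/(\kappa+1)}/(16\eps)$.
\end{proposition}

The next lemma describes the statistics of Algorithm~1. The quantities $F_s$ are nonnegative, which matters because clusters with few classes must not cancel clusters with too many.

\begin{lemma}
\label{lem:stat}
Let $N$ have independent Poisson entries with means $v$, and put $F_s(v)=\EE\,\phi_s(H_{t_s})$.
\begin{enumerate}
\item[(a)] For $s\in\Sc$, we have $|\EE\widehat\phi_s(N)-F_s(v)|\le0.02$ and $\Var\,\widehat\phi_s(N)\le(1+\tau)\sqrt{G/\kappa}$.
\item[(b)] If $\tau=0$, then $F_s(v)\le1$ for all $s\in\Sc$.
\item[(c)] If $\PP(H_1>\kappa)<0.95$, then $\tau<40$ and $L\tau\le320+2\cdot10^5\sum_{s\in\Sc}F_s(v)/s$.
\end{enumerate}
\end{lemma}

The lower bounds start from two random class frequencies with the same low-order moments. One is usually zero, and the other is never zero.

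\begin{lemma}
\label{lem:pair}
Let $B\ge2$, let $d\ge1$ be an integer, and put $\gamma=1/(4Bd)$. There are finitely supported random variables $U,V\in[0,2Bd^2]$ with the same first $d$ moments such that
\[
\PP(U\ne0)\le15/B,\qquad V\ge1,\qquad
\EE[Ue^{\gamma U}]\le24,\qquad \EE[Ve^{\gamma V}]\le24 .
\]
\end{lemma}

We can now state the main result.

\begin{theorem}
\label{thm:main}
Let $G,\kappa\ge1$, $K\ge2\kappa$ and $0<\eps\le\eps_0$. The least $n$ for which a $(0,\eps)$-test with $u=0$ exists lies between $c\,n_*$ and $C\,n_*$, where
\[
n_*=\frac{\kappa G}{\eps\,\bigl(G^{1/(\kappa+1)}+\log(\kappa G)\bigr)}.
\]
The upper bound holds for every $K$ and every $\eps\in(0,1)$.
\end{theorem}

By Proposition~\ref{prop:counting}, the largest possible saving over the counting test is thus a factor of order
\[
1+G^{-1/(\kappa+1)}\log(\kappa G).
\]
For large $G$, this factor is bounded when $\kappa+1\le\log G/\log\log G$, and it has order $\log(\kappa G)$ when $\kappa\ge\log G$.

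The difficulty in the lower bound is that, at level zero, not a single cluster may have $\kappa+1$ classes. Independent class frequencies violate this once $G$ is large. We truncate an inclusion--exclusion expansion of their law and transfer the negative part of the result to the other hypothesis. The cost of this correction is the term $G^{1/(\kappa+1)}$. When a positive level is tolerated, no correction is needed and the term disappears.

\begin{theorem}
\label{thm:tolerant}
Let $G\ge2$, $K\ge2\kappa$ and $0<\eta<\eps\le\eps_0$. Every $(\eta,\eps)$-test satisfies
\[
n+u\ \ge\ c\,\frac{\eta}{\eps^2}\cdot\frac{\kappa G}{\log(\kappa G)} .
\]
\end{theorem}

\subsection{Semi-supervised bounds}

The hard instances above hide many light clusters behind a few heavier ones. Unlabeled data reveal the cluster masses and remove this obstacle. What then matters is how many labels from the same cluster are needed to estimate its contribution to the level with small bias. This is a question about polynomial degree.

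\begin{lemma}
\label{lem:poly}
For each $\xi\in(0,1)$ there is a constant $C_\xi$ with the following property. For all $\kappa\le K$, some polynomial $q$ of degree at most $C_\xi\sqrt\kappa$ satisfies $|q(v)-T(v)|\le\xi$ for every probability vector $v\in\RR^K$.
\end{lemma}

Groups of $O(\sqrt\kappa)$ labels are therefore informative. For large $\kappa$, no such group can exhibit a violation of the assumption.

\begin{theorem}
\label{thm:ssl-upper}
For each $\xi\in(0,1)$ and $\kappa\ge1$ there are an integer $2\le d\le C'_\xi\sqrt\kappa$, where $C'_\xi$ depends only on $\xi$, and a constant $A=A(\xi,\kappa)$ with the following property. For all $G$ and all $K\ge\kappa$, the level $\eta_\kappa(\D)$ can be estimated within $\xi$, with probability at least $2/3$, whenever
\[
n\ge A\,G^{1-1/d}\qquad\text{and}\qquad u\ge A\,G .
\]
\end{theorem}

For small $\xi$, Theorem~\ref{thm:tolerant} shows that this number of unlabeled examples is optimal within a factor $O(\log G)$. The next theorem shows that the order $\sqrt\kappa$ is optimal too, even at level zero.

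\begin{theorem}
\label{thm:ssl-lower}
Let $G\ge10^6$, $K\ge2\kappa$ and $0<\eps\le\eps_0$, and put $d=\max\{\min(\kappa,5),\lfloor\sqrt{\kappa/300}\rfloor\}$. Every $(0,\eps)$-test needs $n\ge\frac1{10}G^{d/(d+1)}$, even if it knows the marginal on $\mathcal X$ exactly.
\end{theorem}

The number $5$ only reflects our choice of $\eps_0$. The results are easiest to compare through their orders of magnitude in $G$.

\begin{corollary}
\label{cor:rates}
Fix $\kappa$ and $0\le\eta<\eps\le\eps_0$, and let $G\to\infty$ with any $K\ge2\kappa$. Let $n_0$ and $n_\infty$ be the least numbers of labels used by an $(\eta,\eps)$-test with $u=0$ and with unrestricted $u$.
\begin{enumerate}
\item[(i)] If $\eta=0$, then $n_0=\Theta(G^{1-1/(\kappa+1)})$. For $\kappa\le5$, $n_\infty$ has the same order.
\item[(ii)] If $\eta>0$, then $n_0=\Omega(G/\log G)$ and $n_0=O(G)$.
\item[(iii)] In both cases $n_\infty=\Omega(G^{1-18/\sqrt\kappa})$ and $n_\infty=O(G^{1-c'/\sqrt\kappa})$, where $c'>0$ depends only on $\eps-\eta$. The upper bound is attained with $u=O(G)$.
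\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) follows from Theorems~\ref{thm:main} and~\ref{thm:ssl-lower}. Apply Theorem~\ref{thm:ssl-upper} with $\xi=(\eps-\eta)/3$ and compare the estimate with $(\eps+\eta)/2$. This gives the upper bound in (iii). It also gives the one in (ii), since labeled examples can stand in for unlabeled ones. The lower bound in (ii) is Theorem~\ref{thm:tolerant}. Finally, an $(\eta,\eps)$-test is a $(0,\eps)$-test, and $d+1\ge\sqrt\kappa/18$ in Theorem~\ref{thm:ssl-lower}.
\end{proof}

Consider $\kappa=2$ and $G$ proportional to $K$, the case emphasized by \citet{MAH}. Verification at level zero takes $\Theta(K^{2/3})$ labels, far fewer than one per class. Their first stage attains this order, and no semi-supervised test improves on it. For large fixed $\kappa$, or for any $\kappa$ at a positive level, every procedure that ignores $S_u$ is suboptimal by a power of $G$.

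\section{Related works and discussion}
\label{sec:related}

Most of the theory of semi-supervised learning takes an assumption as given and studies prediction under it \citep{Rigollet,MAH}, or asks when unlabeled data can improve prediction at all \citep{BenDavid,Golovnev,Goepfert}. Testing the assumption itself was considered by \citet{Balcan}. For pure clusters, they show that a tester which chooses the points to be labeled needs a number of labels independent of $G$, while a passive tester needs $\Omega(\sqrt G)$. \citet{Kong} estimate the accuracy of the best linear predictor from too few labels to learn it, and they also benefit from knowledge of the marginal. Our cases $u=0$ and $u=\infty$ correspond to the unknown-weights and known-weights sampling models of \citet{Levi}, who test other properties of a collection of distributions.

For $G=1$, the problem is to test whether a distribution has at most $\kappa$ atoms. The order $\kappa/\log\kappa$ at constant accuracy is due to \citet{VV}. \citet{WuYang} obtained sharp bounds for estimating support size using Chebyshev polynomials and moment matching. The best testing bound that we know of is that of \citet{FH}, which exceeds the lower bound by a factor $\log(1/\eps)$. Theorem~\ref{thm:main} closes this gap. Table~\ref{tab:rates} summarizes the comparison.

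\begin{table}[t]
\centering
\caption{Labels needed for verification. In the last three rows $\kappa$, $\eta$ and $\eps$ are fixed.}
\label{tab:rates}
\smallskip
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{l|l}
Number of labels & Case; reference\\
\hline
$\Omega(\sqrt G)$ & $\kappa=1$, $\eta=0$; \citet{Balcan}\\
$\Omega\bigl(\frac{\kappa}{\eps\log\kappa}\bigr)$ and $O\bigl(\frac{\kappa\log(1/\eps)}{\eps\log\kappa}\bigr)$ & $G=1$, $\eta=0$; \citet{FH}\\
\hline
$\Theta\bigl(\frac{\kappa G}{\eps(G^{1/(\kappa+1)}+\log(\kappa G))}\bigr)$ & all $G$ and $\kappa$, $\eta=0$, $u=0$; Theorem~\ref{thm:main}\\
$\Omega(G/\log G)$ and $O(G)$ & $\eta>0$, $u=0$; Corollary~\ref{cor:rates}\\
$\Theta(G^{1-1/(\kappa+1)})$ & $\kappa\le5$, $\eta=0$, any $u$; Corollary~\ref{cor:rates}\\
$G^{1-\Theta(1/\sqrt\kappa)}$ & $\eta\ge0$, $u\ge AG$; Corollary~\ref{cor:rates}\\
\hline
\end{tabular}
\end{table}

Several of our tools are borrowed. The coefficients $b_s$ are those of the estimator of \citet{GT}, smoothed as in \citet{OSW}. We apply them to random sets of classes, which gives access to nonlinear functions of the number of classes in a cluster. Comparing Poisson mixtures through their moments follows \citet{WuYang}, and the factor $\eta/\eps^2$ of Theorem~\ref{thm:tolerant} also appears in tolerant identity testing \citep{Canonne}.

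The quadratically spaced nodes behind Lemma~\ref{lem:pair} adapt the dual polynomial of \citet{Spalek}. \citet{BKT} prove square-root degree lower bounds for testing the image size of a function, by deleting and then compensating the mass that a dual witness places on inadmissible inputs. The proof of Theorem~\ref{thm:ssl-lower} carries out this idea on the probability simplex.

\section{Conclusion}

We determined the number of labels needed to verify the multiclass cluster assumption from labeled data, and with it the exact room for improvement in the first stage of the penalized algorithm. We also showed that unlabeled data can reduce this number polynomially, with an exponent governed by $\sqrt\kappa$ in place of $\kappa$. The results concern the partition as a whole and do not identify the offending clusters. We did not optimize the constants, and those of Algorithm~1 are too large for practical use. The exact semi-supervised exponent for large $\kappa$, and the logarithmic gap in Corollary~\ref{cor:rates}(ii), are left open.

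\appendix

\section{Mathematical Tools}
\label{app:tools}

\begin{theorem}[Variance inequalities; \citealp{BLM}, Chapter 3]
\label{thm:var}
If $f$ is a function of independent variables and $f_y$ does not depend on the $y$-th one, then $\Var f\le\sum_y\EE(f-f_y)^2$. If $N\sim\Poi(\mu)$, then $\Var f(N)\le\mu\,\EE(f(N+1)-f(N))^2$.
\end{theorem}

\begin{theorem}[Jackson's theorem; \citealp{Rivlin}]
\label{thm:jackson}
For every $k\ge1$, a $\Lambda$-Lipschitz function on $[-1,1]$ is within $6\Lambda/k$ of some polynomial of degree at most $k$ in the uniform norm.
\end{theorem}

\begin{lemma}[Smoothed extrapolation; \citealp{OSW}]
\label{lem:GT}
Let $t\ge1$, $Z\sim\Poi(r)$ and $b(k)=(1-t)^k\PP(Z\ge k)$. Then $|b(k)|\le e^{rt}$ for all $k$, and $|\EE\,b(\Poi(\mu))-e^{-t\mu}|\le e^{-r}$ for all $\mu\ge0$.
\end{lemma}

\begin{proof}
We have $|b(k)|\le t^k\PP(Z\ge k)\le\EE t^Z\le e^{rt}$. Put $g(w)=\sum_k\frac{(-w)^k}{k!}\PP(Z<k)$, so that $\EE\,b(\Poi(\mu))=e^{-t\mu}-e^{-\mu}g((t-1)\mu)$. Then $g(0)=0$ and
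\[
g(w)+g'(w)=-e^{-r}\sum_k\frac{(-rw)^k}{(k!)^2}=-e^{-r}J_0(2\sqrt{rw}).
\]
The Bessel function satisfies $|J_0|\le1$ on $\RR$. Integrating $(e^wg)'$ gives $|g|\le e^{-r}$ on $[0,\infty)$.
\end{proof}

For a finitely supported signed measure $\sigma$ on vectors of means, let $\Pk\sigma$ be the corresponding signed mixture of product Poisson laws. The map $\Pk$ is linear and preserves products.

\begin{lemma}[Moment matching; see \citealp{WuYang}]
\label{lem:poisson}
If two finitely supported laws $\pi,\pi'$ on $[0,M]$ have the same first $d$ moments and $4eM\le d$, then $\|\Pk\pi-\Pk\pi'\|\le2^{-d}$.
\end{lemma}

\begin{proof}
Expand $e^{-\mu}\mu^k/k!$ in powers of $\mu$. The powers up to $d$ cancel, and the $i$-th moments differ by at most $M^i$. Summing over $k$ gives the bound $\sum_{i>d}(2M)^i/i!\le\sum_{i>d}(2eM/i)^i\le2^{-d}$.
\end{proof}

\begin{lemma}[Polarization]
\label{lem:polar}
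Let $d\ge1$, and let $v\in\RR^K$ satisfy $\sum_yv_y=1$. Every polynomial $q$ of degree at most $d$ can be written as
\[
q(v)=\sum_{y_1,\dots,y_d}\widetilde q(y_1,\dots,y_d)\,v_{y_1}\cdots v_{y_d},
\]
where $\widetilde q$ is symmetric, does not depend on $v$, and is bounded by $(2e)^d$ times the maximum of $|q|$ on the simplex. Moreover, there is a finitely supported signed measure $\rho_v$ on probability vectors with at most $d$ nonzero entries such that $\|\rho_v\|\le(2e\|v\|_1)^d$ and $\int q\,\mathrm d\rho_v=q(v)$ for all such $q$.
\end{lemma}

\begin{proof}
Make $q$ homogeneous of degree $d$ by multiplying its monomials by powers of $\sum_yv_y$. With $\mathbf e_y$ the coordinate vectors, the polarization identity reads
\[
\widetilde q(y_1,\dots,y_d)=\frac1{d!}\sum_{\emptyset\ne I\subseteq\{1,\dots,d\}}(-1)^{d-|I|}\,|I|^d\,
q\Bigl(\frac1{|I|}\sum_{i\in I}\mathbf e_{y_i}\Bigr).
\]
The absolute values of its coefficients sum to at most $2^dd^d/d!\le(2e)^d$. Substituting it in the expansion of $q(v)$ defines $\rho_v$.
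\end{proof}

The level of a nonzero array in $\RR_+^{G\times K}$ means the level of the distribution obtained by normalizing it.

\begin{lemma}[Le Cam's method]
\label{lem:lecam}
Let $X^0,X^1$ be random arrays whose entries always sum to at least $\lambda>0$. Suppose that $X^0$ has level at most $\eta$ with probability at least $0.95$, and that $X^1$ has level at least $\eps$ with probability at least $0.95$. If the laws of the Poisson arrays with means $X^0$ and $X^1$ differ by at most $0.1$ in norm, then every $(\eta,\eps)$-test has $n+u>\lambda/200$.
\end{lemma}

\begin{proof}
List the cells of the Poisson array, with multiplicity, in random order. Given $X^i$ and the length, this list is an i.i.d.\ sample from the normalized array. If $n+u\le\lambda/200$, Chebyshev's inequality shows that the length is at least $n+u$ with probability at least $0.98$. In that case run the test on the first $n+u$ items, erasing $u$ labels. The answer is correct with probability at least $0.95\cdot0.98\cdot\frac23>0.62$ under either law. The acceptance probabilities then differ by more than $0.24$, a contradiction.
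\end{proof}

\section{Full proofs}
\label{app:proofs}

In the upper bounds we analyze samples of Poisson size. A sample of size $\Poi(\lambda)$ can be taken from $20\lambda$ examples except with probability $0.05$, by Markov's inequality. Its counts in $\C_j$ are independent Poisson variables with means $v_j=\lambda p_j$. With $\tau_j=T(v_j)/\kappa$, a level of at least $\eps$ means
\begin{equation}
\label{eq:taubar}
\bar\tau:=\frac1G\sum_j\tau_j\ge\frac{\lambda\eps}{\kappa G}.
\end{equation}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:packing}}]
Items of weight at most $b$ and total weight $\Sigma$ yield at least $\Sigma/b-1/2$ disjoint groups with weights in $[b/2,b]$. Indeed, keep each item of weight at least $b/2$ alone, and merge the others greedily. Less than $b/2$ is left over.

We claim that for some $\delta\in(0,1]$ there are at least $\kappa(1+\delta/2)$ disjoint groups of classes, each of $v$-weight at least $\tau/(4\delta)$. Let $\theta$ be the $(\kappa+1)$-th largest entry of $v$, so that $0<\theta\le\kappa\tau$. We group the entries outside the $\kappa$ largest.
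\begin{itemize}
\item If $\theta<\tau/2$, take $b=\tau/2$ and $\delta=1$. This gives at least $2\kappa-1/2\ge3\kappa/2$ groups of weight at least $\tau/4$.
\item If $\theta\ge\tau/2$, take $b=\theta$ and $\delta=\min(1,\tau/\theta)$. This gives at least $\kappa\tau/\theta-1/2\ge\kappa\tau/(2\theta)\ge\kappa\delta/2$ groups. Add the $\kappa$ largest entries as singletons. All the weights are at least $\theta/2\ge\tau/(4\delta)$.
\end{itemize}

There are at least $\kappa+1$ groups, and they receive points independently. This proves the first assertion.

For the second, keep $\lceil\kappa(1+\delta/2)\rceil\le2\kappa$ groups. If $t\ge40\delta^{2/3}/\tau$, each of them is empty with probability at most $\exp(-10\delta^{-1/3})\le0.006\,\delta$, using $e^{-z}\le6/z^3$. By Markov's inequality, more than $\kappa\delta/4$ are empty with probability at most $0.048$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:counting}}]
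At level zero the test always accepts. Suppose that the level is at least $\eps$, and take $\lambda=82\kappa G^{\kappa/(\kappa+1)}/\eps$. If some $\tau_j\ge40$, Lemma~\ref{lem:packing} with $t=1$ gives rejection with probability at least $0.95$. Otherwise $1-e^{-\tau_j/4}\ge\tau_j/41$ for all $j$. By Lemma~\ref{lem:packing}, convexity and \eqref{eq:taubar}, the acceptance probability is at most
\[
\exp\Bigl(-\sum_j(\tau_j/41)^{\kappa+1}\Bigr)\le\exp\bigl(-G(\bar\tau/41)^{\kappa+1}\bigr)\le e^{-4}.
\]
Adding examples cannot undo a rejection, so $n\ge20\lambda$ suffices.

For the converse, put $p_{jy}=\eps/(\kappa G)$ for all $j$ and all $y\le2\kappa$, and then add $1-2\eps$ to $p_{11}$. The level is $\eps$. Let $z=n\eps/(\kappa G)\le G^{-1/(\kappa+1)}/16$. Any $k$ given cells other than $(1,1)$ all appear in the sample with probability at most $z^k$. The test therefore rejects with probability at most $4^\kappa z^\kappa+G\,4^\kappa z^{\kappa+1}\le1/4+1/64$.
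\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stat}}]
(a) As a polynomial in $e^{-h/\kappa}$, the argument of $\Ch_s$ in \eqref{eq:phi} has coefficients of total absolute value less than $3.2$. The recurrence $\Ch_{k+1}(z)=2z\Ch_k(z)-\Ch_{k-1}(z)$ bounds the corresponding total for $\Ch_s$ by $7^s$. Hence $\sum_i|\alpha_{s,i}|\le49^s\le e^{4s}$.

Let $a_i=1-e^{-i/\kappa}\le2s/\kappa$. By independence,
\[
\EE_{I_i}\exp\Bigl(-t\sum_{y\in I_i}v_y\Bigr)=\prod_y\bigl(1-a_i+a_ie^{-tv_y}\bigr)=\EE\,e^{-iH_t/\kappa}.
\]
Given $I_i$, the argument of $b_s$ in \eqref{eq:stat} is Poisson with mean $\sum_{y\in I_i}v_y$. Lemma~\ref{lem:GT} with $r=8s$ bounds the bias by $e^{4s}e^{-8s}<0.02$. It also gives $|b_s|\le e^L$.

Replacing $N_y$ by zero has no effect if $N_y=0$. Otherwise it affects only the sets $I_i$ that contain $y$, so it changes $\widehat\phi_s$ by at most
\[
\sum_i|\alpha_{s,i}|\,a_i\cdot2e^L\le\frac{4s\,e^{4s}e^L}{\kappa}\le\frac{e^{2L}}{\kappa},
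\]
where we used $4s\le L/2$. Theorem~\ref{thm:var} gives $\Var\,\widehat\phi_s\le e^{4L}\kappa^{-2}\,\EE H_1$. It remains to note that $e^{4L}=\sqrt{\kappa G}$ and $\EE H_1\le\kappa+T(v)$.

(b) In this case $H_t\le\kappa$ surely, and $|\Ch_s|\le1$ on $[0,1]$.

(c) We may assume $\tau>0$. Take $\delta$ from Lemma~\ref{lem:packing} and put $t_*=40\delta^{2/3}/\tau$. The hypothesis forces $t_*>1$, hence $\tau<40$. If $L\tau<320$ we are done. Otherwise
\[
\sigma:=\frac{L}{8t_*}=\frac{L\tau}{320\,\delta^{2/3}}\in[1,L/8).
\]
Choose $s\in\Sc$ with $\sigma/2<s\le\sigma$, so that $t_s\ge t_*$.

For $h\ge\kappa(1+\delta/4)$, the argument of $\Ch_s$ in \eqref{eq:phi} is at least $1+(1-e^{-\delta/4})/(e-1)\ge1+\delta/8$. Also $\Ch_s(1+w)\ge1+s^2w$ for $w\ge0$, by convexity. Since $\phi_s\ge0$, Lemma~\ref{lem:packing} yields
\[
\frac{F_s(v)}{s}\ge\frac{0.95\,s^3\delta^2}{64}\ge\frac{0.95}{512}\Bigl(\frac{L\tau}{320}\Bigr)^3\ge\frac{L\tau}{2\cdot10^5}.\qedhere
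\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:pair}}]
Take the $d+2$ nodes $1$, $B$ and $z_i=2Bi^2$ for $1\le i\le d$. By Lagrange interpolation, every polynomial $f$ of degree at most $d$ satisfies
\[
f(0)=\sum_z\ell_zf(z),\qquad \ell_z=\prod_{z'\ne z}\frac{z'}{z'-z},
\]
where $z$ and $z'$ range over the nodes. Since $\prod_i(1-\frac1{2i^2})\ge1-\pi^2/12>1/6$, we have $|\ell_B|\le6/(B-1)\le12/B$. Next,
\[
\prod_{k\le d,\,k\ne i}\frac{k^2}{|k^2-i^2|}=\frac{2(d!)^2}{(d-i)!\,(d+i)!}
=2\prod_{k=1}^i\Bigl(1-\frac{i}{d+k}\Bigr)\le2e^{-i^2/(2d)}=2e^{-\gamma z_i}.
\]
It follows that
\[
|\ell_{z_i}|\le\frac{2e^{-\gamma z_i}}{(2Bi^2-1)(2i^2-1)}\le\frac{2e^{-\gamma z_i}}{Bi^4}.
\]

The weight $\ell_1$ is positive, so the negative weights have total absolute value $w\le15/B$. Taking $f=1$ shows that the positive weights sum to $1+w$. With $\delta_z$ the unit mass at $z$, let $U$ and $V$ have the laws
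\[
\frac1{1+w}\Bigl(\delta_0+\sum_{\ell_z<0}|\ell_z|\,\delta_z\Bigr)
\qquad\text{and}\qquad
\frac1{1+w}\sum_{\ell_z>0}\ell_z\,\delta_z .
\]
Their first $d$ moments agree, $\PP(U\ne0)\le w$, and $V\ge1$. For $W\in\{U,V\}$,
\[
\EE[We^{\gamma W}]\le e^{1/8}+12e^{1/4}+\sum_{i\ge1}4/i^2<24.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
\emph{Upper bound.} In view of Proposition~\ref{prop:counting}, it suffices to show that Algorithm~1 works with $O(\kappa G/(\eps L))$ examples once $\kappa G$ exceeds a universal constant. Let $\lambda\ge2\cdot10^6\,\kappa G/(\eps L)$.

Whenever all $\tau_j<40$, Lemma~\ref{lem:stat}(a) and the independence of the clusters give $\Var Z_s\le41/\sqrt{\kappa G}$. All the $Z_s$ are then within $1/2$ of their means, except with probability at most $164L/\sqrt{\kappa G}\le0.05$.

At level zero, Stage~1 never rejects and $\EE Z_s\le1.02$. So the test accepts with probability at least $0.95$.

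Let the level be at least $\eps$. If some cluster has $\PP(H_1>\kappa)\ge0.95$, Stage~1 rejects with at least that probability. Otherwise we average Lemma~\ref{lem:stat}(c) over the clusters. Using \eqref{eq:taubar} and $\sum_{s\in\Sc}1/s\le2$, we get
\[
2\cdot10^6\le L\bar\tau\le320+4\cdot10^5\,\max_{s\in\Sc}\frac1G\sum_jF_s(v_j).
\]
Thus $\EE Z_s>3$ for some $s$, and the test rejects with probability at least $0.95$. Passing to a sample of fixed size costs another $0.05$.

\medskip
\emph{Lower bound: two laws for one cluster.} Assume first that $G\ge2$. Apply Lemma~\ref{lem:pair} with $B=1200$ and $d=\lceil\log_2(200\kappa G)\rceil$, and put
\[
a=\min\Bigl\{\frac{G^{-1/(\kappa+1)}}{2000},\ \frac1{22Bd}\Bigr\}.
\]
Let $\pi_U$ and $\pi_V$ be the laws of vectors of $2\kappa$ independent copies of $aU$ and of $aV$. Lemma~\ref{lem:poisson} applies to each coordinate with $M=2aBd^2$, so
\begin{equation}
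\label{eq:close}
\|\Pk\pi_U-\Pk\pi_V\|\le2\kappa\,2^{-d}\le0.01/G .
\end{equation}

Write the law of $aU$ as $\delta_0+\sigma$. The signed measure $\sigma$ has total mass zero, and
\[
\|\sigma\|=2\PP(U\ne0)\le\tfrac1{40},\qquad
\|\Pk\sigma\|=2\PP(\Poi(aU)\ne0)\le48a,\qquad
\int z\,\mathrm d|\sigma|(z)\le24a .
\]
For $I\subseteq\{1,\dots,2\kappa\}$, let $\sigma_I$ be the product measure with factor $\sigma$ on $I$ and $\delta_0$ elsewhere. Then
\[
\pi_U=\omega+\Delta,\qquad \omega=\sum_{|I|\le\kappa}\sigma_I,\qquad \Delta=\sum_{|I|>\kappa}\sigma_I .
\]
The measure $\omega$ has total mass one and is carried by vectors with at most $\kappa$ nonzero entries. There are $4^\kappa$ sets $I$, so
\begin{equation}
\label{eq:remainder}
\begin{gathered}
\|\Delta\|\le4^\kappa\,40^{-\kappa-1}\le\tfrac1{400},\qquad
\|\Pk\Delta\|\le4^\kappa(48a)^{\kappa+1}\le0.01/G,\\
\int\|v\|_1\,\mathrm d|\Delta|(v)\le4^\kappa\cdot2\kappa\cdot24a\cdot40^{-\kappa}\le48\kappa a .
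\end{gathered}
\end{equation}

Split $\omega=\omega^+-\omega^-$ into its positive and negative parts. Since $\pi_U\ge0$, we have $\omega^-\le|\Delta|$. Its mass $w$ is therefore at most $1/400$. Define the probability laws
\[
\nu_0=\frac{\omega^+}{1+w},\qquad \nu_1=\frac{\pi_V+\omega^-}{1+w}.
\]
Their difference is $(\pi_U-\pi_V-\Delta)/(1+w)$. By \eqref{eq:close} and \eqref{eq:remainder}, $\|\Pk\nu_0-\Pk\nu_1\|\le0.02/G$.

\medskip
\emph{Lower bound: the arrays.} Let the first $G-1$ rows of $X^i$ be independent draws from $\nu_i$, padded with zeros. Let the last row have a single nonzero entry, equal to $\lambda=\kappa aG/(8\eps)$. The laws of the two Poisson arrays differ by at most $0.02$, and $X^0$ always has level zero.

A draw from $\nu_1$ comes from the component $\pi_V$ with probability at least $0.99$, and in that case $T\ge\kappa a$. By Markov's inequality, with probability at least $0.98$ at least half of the random rows of $X^1$ are of this kind. Their values of $T$ then sum to at least $\kappa aG/4$.

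Each random row has expected total at most $96\kappa a$, by Lemma~\ref{lem:pair} and \eqref{eq:remainder}. With probability at least $0.98$, these rows therefore have a combined total of at most $4800\kappa aG\le\lambda$. On both events the level of $X^1$ is at least $(\kappa aG/4)/(2\lambda)=\eps$. Lemma~\ref{lem:lecam} gives $n>\lambda/200\ge c\,n_*$.

\medskip
\emph{Lower bound: $G=1$.} If $\kappa\ge2$, use the construction for two clusters and lists of length $\kappa-1$, and move the entry $\lambda$ into the random row as a new class. At most $\kappa$ classes occur under $X^0$. On the two events above $\lambda$ is a largest entry of $X^1$, so the level is still at least $\eps$. The resulting bound has order $\kappa/(\eps(1+\log\kappa))$. If $\kappa=1$, distinguishing $(1,0)$ from $(1-\eps,\eps)$ requires $n\eps\ge1/3$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:tolerant}}]
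Use the preceding construction with the same $d$, with $B=10^6\eps/\eta$ and $a=1/(22Bd)$, and with $\nu_0=\pi_U$ and $\nu_1=\pi_V$. Inequality \eqref{eq:close} and the analysis of $X^1$ remain valid.

A nonzero entry can contribute to $T$ only if at least $\kappa$ other entries of its row are nonzero. Under $\pi_U$, this event is independent of the entry and has probability at most $30/B$, by Markov's inequality. The expected level of $X^0$ is therefore at most
\[
\frac{G\cdot2\kappa\cdot24a\cdot30/B}{\lambda}=\frac{11520\,\eps}{B}\le0.02\,\eta .
\]
So $X^0$ has level at most $\eta$ with probability at least $0.98$. Lemma~\ref{lem:lecam} gives $n+u>\lambda/200$, where $\lambda=\kappa G/(176\,\eps Bd)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:poly}}]
For $\theta\ge0$ put $g_\theta(v)=\sum_y\min(v_y,\theta)$. We have $g_\theta(v)-\kappa\theta\le T(v)$. Equality holds when $\theta$ is the $\kappa$-th largest entry of $v$, which is at most $1/\kappa$. Let $J=\lceil3/\xi\rceil$ and $\theta_i=i/(J\kappa)$. Rounding $\theta$ upward gives
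\[
\Bigl|T(v)-\max_{1\le i\le J}\bigl(g_{\theta_i}(v)-i/J\bigr)\Bigr|\le1/J .
\]

The function $z\mapsto\min(1,\theta_i/z^2)$ is even and $2\sqrt{J\kappa}$-Lipschitz. By Theorem~\ref{thm:jackson} and symmetrization, it is within $1/J$ on $[-1,1]$ of $f_i(z^2)$, for a polynomial $f_i$ of degree $O(J^{3/2}\sqrt\kappa)$. Since $\sum_yv_y=1$, the polynomial $q_i(v)=\sum_yv_yf_i(v_y)$ is within $1/J$ of $g_{\theta_i}(v)$. In particular, it takes values in $[-1,2]$.

By the Weierstrass theorem, some polynomial $Q$ is within $1/J$ of $w\mapsto\max_i(w_i-i/J)$ on $[-1,2]^J$. Its degree depends only on $J$. The polynomial $q=Q(q_1,\dots,q_J)$ has the required degree and is within $3/J\le\xi$ of $T$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ssl-upper}}]
Take $q$ from Lemma~\ref{lem:poly} with accuracy $\xi/3$, and let $d$ be the larger of $2$ and its degree. On the simplex $|q|\le2$, so the kernel $\widetilde q$ of Lemma~\ref{lem:polar} is bounded by $2(2e)^d$. Below, $C_d$ denotes constants that depend only on $d$.

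Use a labeled sample of size $\Poi(\lambda)$ and an unlabeled sample of size $\Poi(\mu)$. Let $m_j=\|p_j\|_1$, and ignore clusters with $m_j=0$. Let $M_j\sim\Poi(\mu m_j)$ be the number of unlabeled points in $\C_j$. Define
\[
\widehat\eta=\sum_jR_jS_j,\qquad
R_j=\frac{\mu^{d-1}M_j!}{(M_j+d-1)!},\qquad
S_j=\lambda^{-d}\sum\widetilde q(y_{i_1},\dots,y_{i_d}),
\]
where the last sum runs over ordered $d$-tuples of distinct labeled examples in $\C_j$. All the $R_j$ and $S_j$ are independent. For $M\sim\Poi(\beta)$, direct summation gives
\begin{equation}
\label{eq:inverse}
\EE\frac{M!}{(M+k)!}=\frac{\PP(M\ge k)}{\beta^{k}},\qquad
\EE\Bigl(\frac{M!}{(M+k)!}\Bigr)^2\le(k+1)^k\,\EE\frac{M!}{(M+2k)!}\le\frac{(k+1)^k}{\beta^{2k}}.
\end{equation}

\emph{Bias.} The expected number of ordered $k$-tuples of distinct labeled examples in $\C_j$ is $(\lambda m_j)^k$. Hence $\EE S_j=m_j^d\,q(p_j/m_j)$ and
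\[
\EE\widehat\eta=\sum_jm_j\,q(p_j/m_j)\,\PP(M_j\ge d-1).
\]
We have $\mu m_j\PP(M_j\le d-2)=\EE[M_j\mathbf 1_{M_j\le d-1}]\le d$ and $\eta_\kappa(\D)=\sum_jm_jT(p_j/m_j)$. The bias is therefore at most $\xi/3+2dG/\mu$.

\emph{Variance.} Expand $S_j^2$ according to the number $i$ of examples shared by the two tuples. The term $i=0$ has expectation $(\EE S_j)^2$, so
\[
\Var S_j\le C_d\sum_{i=1}^dm_j^{2d}(\lambda m_j)^{-i}\le C_d\Bigl(\frac{m_j^{2d-1}}{\lambda}+\frac{m_j^d}{\lambda^d}\Bigr).
\]
By \eqref{eq:inverse}, $\EE R_j^2\le C_dm_j^{2-2d}$. As $R_j\le\mu^{d-1}$, we also have $\EE R_j^2\le\mu^{d-1}\EE R_j\le\mu^{d-1}m_j^{1-d}$.

Increasing $M_j$ by one changes $R_j$ by $(d-1)\mu^{d-1}M_j!/(M_j+d)!$. Theorem~\ref{thm:var} and \eqref{eq:inverse} then give $\Var R_j\le C_dm_j^{1-2d}/\mu$. Using $\sum_jm_j=1$, we obtain
\[
\Var\,\widehat\eta=\sum_j\bigl(\EE R_j^2\,\Var S_j+(\EE S_j)^2\,\Var R_j\bigr)
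\le C_d\Bigl(\frac1\lambda+\frac{\mu^{d-1}}{\lambda^d}+\frac1\mu\Bigr).
\]

Choose $\mu=A_1G$ and then $\lambda=A_2G^{1-1/d}$, with $A_1$ and $A_2$ large in terms of $d$ and $\xi$. The bias is then at most $2\xi/3$ and the variance at most $\xi^2/100$. By Chebyshev's inequality, the error exceeds $\xi$ with probability at most $0.09$. Passing to two samples of fixed size adds $0.1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:ssl-lower}}]
We construct laws $\nu_0,\nu_1$ on probability vectors in $\RR^{2\kappa}$ with three properties:
\begin{enumerate}
\item they have the same moments of total degree at most $d$;
\item $\nu_0$ is carried by vectors with at most $\kappa$ nonzero entries;
\item the average of $T$ over $G$ independent draws from $\nu_1$ is at least $\eps_0$ with probability at least $0.98$.
\end{enumerate}

These properties suffice. Give every cluster mass $1/G$, and draw its conditional label law independently from $\nu_0$ or from $\nu_1$. The marginal is the same in both cases. Condition on the clusters of the labeled examples. If no cluster receives more than $d$ of them, the labels have the same law in both cases, by the first property.

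For $n\le G^{d/(d+1)}/10$, some cluster receives more than $d$ examples with probability at most $n^{d+1}/G^d\le0.01$. The acceptance probabilities of a test thus differ by at most $0.01$. The other two properties require them to differ by at least $1/3-0.02$, a contradiction.

\medskip
\emph{The case $d\le5$.} Let $v$ be uniform on $2\kappa$ classes, so that $T(v)=1/2$, and take $\rho_v$ from Lemma~\ref{lem:polar}. The measures $\rho_v^+$ and $\delta_v+\rho_v^-$ have equal moments up to degree $d$. In particular they have a common mass $Z\le(2e)^5<5000$. Normalizing them gives $\nu_0$ and $\nu_1$, and the second property holds because $d\le\kappa$.

By Chebyshev's inequality, at least $G/(2Z)$ of the draws from $\nu_1$ equal $v$, with probability at least $1-4Z/G\ge0.98$. The average of $T$ is then at least $1/(4Z)>\eps_0$.

\medskip
\emph{The case $6\le d\le\sqrt{\kappa/300}$.} Apply Lemma~\ref{lem:pair} with this $d$ and $B=1200$, and let $a=1/(200\kappa)$. For $W\in\{U,V\}$, take independent copies $W_y$ and put
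\[
X_W=(aW_1,\dots,aW_{2\kappa-1},\,1-S),\qquad S=a\sum_{y<2\kappa}W_y .
\]
The vectors $X_U$ and $X_V$ have the same moments of total degree at most $d$. Call $X_V$ \emph{bad} if $S>1$. Call $X_U$ \emph{bad} if $S>1$ or at least $\kappa$ of the $U_y$ are nonzero. We will replace each bad vector $v$ by $\rho_v$, and we first bound the cost of doing so.

Let $h=\gamma/a=\kappa/(24d)\ge12d$. Since $\EE e^{\gamma W}\le1+\gamma\,\EE[We^{\gamma W}]\le e^{24\gamma}$, we have $\EE e^{hS}\le e^{48\gamma\kappa}\le e^{h/4}$. When $S>1$, we have $\|X_W\|_1\le2S$, and so
\[
(2e\|X_W\|_1)^d\le(4eS)^d\le e^{3dS}\le e^{hS-(h-3d)}.
\]
Consequently
\[
\EE\bigl[\mathbf 1_{S>1}(2e\|X_W\|_1)^d\bigr]\le e^{3d-3h/4}\le e^{-6d}<10^{-3}.
\]
The remaining bad values of $X_U$ have $\|X_U\|_1=1$ and total probability at most $4^\kappa(15/B)^\kappa=20^{-\kappa}$. They contribute at most $(2e)^d\,20^{-\kappa}<10^{-3}$.

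Let $\pi_W$ now denote the law of $X_W$ restricted to vectors that are not bad, without normalization, and let
\[
\rho=\EE\bigl[\mathbf 1_{X_U\text{ bad}}\,\rho_{X_U}\bigr]-\EE\bigl[\mathbf 1_{X_V\text{ bad}}\,\rho_{X_V}\bigr].
\]
The estimates above show that $\|\rho\|\le0.003$ and that $\pi_V$ has mass at least $0.999$. By Lemma~\ref{lem:polar}, the nonnegative measures $\pi_U+\rho^+$ and $\pi_V+\rho^-$ have the same moments up to degree $d$, including the same mass. Both are carried by probability vectors, and the first by vectors with at most $\kappa$ nonzero entries. Normalize them to obtain $\nu_0$ and $\nu_1$.

A draw from $\nu_1$ comes from $\pi_V$ with probability at least $0.99$, and then $T\ge(\kappa-1)a\ge1/400$. By Markov's inequality, with probability at least $0.98$ at least half of the $G$ draws are of this kind. The average of $T$ is then at least $1/800>\eps_0$.
\end{proof}

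\end{document}
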